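# How Much of the Local Error Averages Out? Minimax Rates of Private Federated GANs for Every Discriminator Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated GAN learns a mixture of local distributions from discriminators that stay with the data. These discriminators are imperfect, and the guarantee for Universal Aggregation passes their error on to the generator however many sites take part. This paper determines how much of that error can be removed by any procedure that keeps the records differentially private from the server. One modulus of continuity gives the minimax error, up to polylogarithmic factors, for every finite discriminator class, any number of sites, imbalanced sample sizes and arbitrarily different local distributions. The lower bound allows unlimited interaction. The upper bound uses logarithmically many rounds of linear aggregation. With $K$ sites of a fixed size, the error due to privacy falls like $K^{-1/2}$ for kernel discriminators and, initially, like $K^{-1/(2d)}$ for linear classifiers in $d$ dimensions. For two-layer networks it does not fall until the total sample size is exponential in the dimension.

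## 1 Introduction

Hospitals and other data holders often cannot pool their records, yet a good generative model needs more data than any one of them owns. A federated GAN keeps a discriminator at each site and trains one generator at a server [2]. Its target is the mixture $p=\sum_j\pi_jp_j$ of the local distributions.

Zhang et al. [1] showed how to combine the discriminators when the $p_j$ differ. Their Universal Aggregation rule averages the odds $D_j/(1-D_j)$. For optimal discriminators the odds are linear in $p_j$, so the average gives the optimal central discriminator. They also showed that a relative error of at most $\gamma$ in all local odds leads to a generator with error $O(\gamma)$.

This bound does not improve with the number of sites, so it leaves the purpose of federation unsettled. Can many sites do better than one without giving up their records? And, as [1] asks, what replaces the uniform $\gamma$ when the sample sizes are imbalanced? The first question needs a formal privacy requirement, since otherwise a site could encode its records in its feedback. We use differential privacy.

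We answer both questions for every finite discriminator class. The error is governed by the largest perturbation of the odds that is too weak for one site to detect and too unpredictable for the server to measure. There are three contributions.

- We give a protocol whose error is bounded by the size of this perturbation, under arbitrary heterogeneity and imbalance (Theorem 1).
- We prove that no private protocol does better, whatever its loss, aggregation rule or number of rounds (Theorem 2).
- We compute the rates for kernels, linear classifiers and two-layer networks. For networks, the optimal error is the $\pi$-weighted average of the errors that the sites would have alone (Section 4).

## 2 Related Work

**Federated GANs.** MD-GAN [2] averages feedback. Yonetani et al. [3] take the largest discriminator output, and Universal Aggregation [1] averages odds. GS-WGAN [4] adds differential privacy to the feedback. These works analyze particular procedures. We measure error by the discriminator distance of Arora et al. [5], which makes the task an instance of private query release.

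**Private query release.** With one trusted curator, Nikolov, Talwar and Zhang [6] characterize the mean squared error of every query class. Edmonds, Nikolov and Ullman [7] characterize the maximum error for a curator with a large dataset, and for non-interactive protocols with one record per site. Their work is the closest to ours, and our kernel part is their factorization mechanism. Interactive local protocols are understood up to polynomial factors through statistical queries [8, 9]. We use the relative-error mechanism of Ghazi et al. [10] as a black box. Our halving step is a form of boosting for queries [11].

**Federated lower bounds.** With several records per site, optimal rates are known for particular statistical models [12, 13, 14]. We know of no published characterization for general classes in this setting. Moduli of continuity go back to Donoho and Liu [15], and were used for local privacy in [16]. Our proof borrows Jayram's Hellinger inequality [17], which was applied to distributed estimation in [18, 19]. It also borrows a resampling argument [20], the correlation idea behind fingerprinting bounds [21], and the fact that privacy errors add across parties [22].

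## 3 Method

We first define the problem and the modulus, and then give the protocol and its guarantees. Proofs are in the appendix.

**Notations and problem formulation.** Records lie in a finite set $\mathcal X$. We write $pf=\sum_xp(x)f(x)$ and $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The discriminator class $\mathcal F$ is a finite set of functions $\mathcal X\to[-1,1]$. After shifting and scaling, we assume that some member takes both values $\pm1$. The error of a generator $q$ is
$$d_{\mathcal F}(p,q)=\max_{f\in\mathcal F}|pf-qf|.$$

Site $j$ holds $n_j$ independent records from an arbitrary distribution $p_j$, where $n_1\ge\dots\ge n_K$. Put $n=\sum_jn_j$, $\pi_j=n_j/n$ and $p=\sum_j\pi_jp_j$. The local and pooled empirical distributions are $\hat p_j$ and $\hat p$.

A *protocol* has any finite number of rounds. Each message depends on the sender's data, its own coins and earlier messages. The server sees all messages and outputs a distribution $\hat q$. The protocol is *$(\varepsilon,\delta)$-private* if its transcript $Z$, which includes $\hat q$, satisfies
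$$\Pr(Z\in E\mid S)\le e^\varepsilon\Pr(Z\in E\mid S')+\delta$$
for all events $E$ and all data $S,S'$ differing in one record. We use standard facts about this notion from [23].

We study two risks, with the infimum taken over private protocols:
$$\mathcal R=\inf\ \sup_{p_1,\dots,p_K}\big(\mathbb E\,d_{\mathcal F}(p,\hat q)^2\big)^{1/2},\qquad \widehat{\mathcal R}=\inf\ \sup_{S}\big(\mathbb E\,d_{\mathcal F}(\hat p,\hat q)^2\big)^{1/2}.$$
The letters $c,C$ denote positive absolute constants. The letter $L$ denotes a factor of at most $C\ln^C(n|\mathcal X||\mathcal F|/\delta)$. All three may change from line to line.

**Assumption 1.** We have $\varepsilon\le1$, $\varepsilon n_K\ge1$ and $0<\delta\le c_0n^{-2}$, for a small absolute constant $c_0$.

**Definition 1 (hidden perturbation).** Let $k,m\ge1$. A random distribution $P$ is *$(k,m)$-hidden* at a fixed distribution $q$ if
$$\mathbb E\,H^2(P,q)\le\frac1m\qquad\text{and}\qquad \mathbb E\,(P\phi-q\phi)^2\le\frac{q(\phi^2)}{km^2}\quad\text{for all }\phi:\mathcal X\to\mathbb R.\tag{1}$$
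Let $\omega(k,m)$ be the supremum of $\mathbb E\,d_{\mathcal F}(P,q)$ over all such pairs, and put
$$\Gamma=\max_{1\le k\le K}\ \frac{kn_k}{n}\,\omega(k,\varepsilon n_k).$$

Both conditions concern $P/q$, the odds of the optimal discriminator between $P$ and $q$. The first says that far fewer than $m$ records cannot tell these odds from 1. The second says that their deviation from 1 is spread over so many directions that no statistic chosen in advance sees much of it.

We often *shrink* $P$ to $q+t(P-q)$ with $0\le t\le1$. This multiplies $d_{\mathcal F}$ by $t$ and the second moment in (1) by $t^2$. By convexity, it multiplies $H^2$ by at most $t$. Hence $\omega(K,m)\ge\sqrt{k/K}\,\omega(k,m)$ for $k\le K$, and for equal sites $\Gamma=\omega(K,\varepsilon n/K)$. Also
$$\frac1{m\sqrt k}\le\omega(k,m)\le\frac2{\sqrt m}.\tag{2}$$
The upper bound follows from $\|P-q\|_1\le2H(P,q)$. For the lower bound, take $q$ uniform on two points where some $f$ equals $\pm1$, and take $P=(1+f/(m\sqrt k))q$.

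**The protocol.** It rests on two lemmas. For $\mathcal A\subseteq\mathcal F$, let $\pm\mathcal A$ list its members and their negatives, and let $\operatorname{avg}_f$ be the average over this list.

**Lemma 1 (splitting the discriminators).** Let $\emptyset\ne\mathcal A\subseteq\mathcal F$ and $\omega=\omega(k,m)$. There is a Euclidean feature map $v$ with $\|v(x)\|\le1$ such that every $f\in\pm\mathcal A$ can be written as
$$f(x)=c_f+\langle a_f,v(x)\rangle+8\omega m\,s_f(x)-e_f(x),\qquad |s_f|\le1,\quad e_f\ge0,$$
where
$$\operatorname{avg}_f\|a_f\|\le8\omega m\sqrt k,\qquad \operatorname{avg}_f\big[e_f(x)+8\omega m\,s_f(x)^2\big]\le2\omega\quad\text{for every }x.\tag{3}$$

Put $T=\lfloor\log_2|\mathcal F|\rfloor+1$ and $\beta=1/(3Tn^3)$.

**Lemma 2 (local upper estimates).** Let a site hold $M\le n$ records, with $m=\varepsilon M\ge1$. Given at most $2|\mathcal F|$ functions $s:\mathcal X\to[-1,1]$, it can release $(\varepsilon/2T,\delta/2T)$-private numbers $\bar s$ such that, with probability at least $1-\beta$, all of them satisfy
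$$\hat p_js\le\bar s\le\hat p_js+\hat p_j(s^2)+L/m.$$

**Algorithm 1** (one group of $k$ sites with $M$ records each).

Set $m=\varepsilon M$, $\sigma=6T\sqrt{\ln(3T/\delta)}/m$, $z=\sigma\sqrt{2\ln(4|\mathcal F|/\beta)/k}$ and $\mathcal A=\mathcal F$. While $\mathcal A\ne\emptyset$:

1. *Server.* Split $\pm\mathcal A$ by Lemma 1. Broadcast $v$ and the functions $s_f$.
2. *Site $j$.* Send $Y_j=\hat p_jv+\mathcal N(0,\sigma^2I)$ and the estimates $\bar s_{j,f}$ of Lemma 2.
3. *Server.* For $f\in\pm\mathcal A$, compute
$$U_f=c_f+z\|a_f\|+\frac1k\sum_j\big(\langle a_f,Y_j\rangle+8\omega m\,\bar s_{j,f}\big).$$
4. *Server.* Remove from $\mathcal A$ the $\lceil|\mathcal A|/2\rceil$ functions with the smallest $U_f+U_{-f}$. Store $[-U_{-f},U_f]$ as an interval for the group mean of each removed $f$.

For general sample sizes, form one group from the sites $k\le j<2k$ for each $k=1,2,4,\dots\le K$. Pad it to $k$ sites of $n_k$ records using a fixed public record. Run Algorithm 1 on all groups in parallel. Convert the intervals to sums, subtract the padding, add over the groups and divide by $n$. This gives an interval for each $\hat pf$. Output a distribution $\hat q$ that satisfies all these intervals, or an arbitrary distribution if there is none.

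**Intuition.** The three non-constant parts of a discriminator behave differently. The kernel part $\langle a_f,v\rangle$ is released with unbiased noise, which averages out across sites. The part $s_f$ is fitted locally, and its error may be a bias shared by all sites. The slack $e_f$ is never estimated. Its sign is known, so a large slack shows up as a wide interval, and that discriminator stays for another round.

The numbers $\bar s_{j,f}$ are affine in synthetic local histograms, and hence in their odds against any fixed generator of full support. Step 3 therefore applies the aggregation rule of [1], with an added kernel correction.

**Remark 1 (Privacy).** Each site's messages are private by themselves. The guarantee holds even if the server and all other sites collude and deviate from the protocol.

### 3.1 Theoretical Analysis

#### Correctness of the protocol

**Theorem 1 (Upper bound).** Under Assumption 1, the protocol is $(\varepsilon,\delta)$-private and uses at most $T$ rounds. It achieves
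$$\widehat{\mathcal R}\le L\,\Gamma,\qquad \mathcal R\le L\,(n^{-1/2}+\Gamma).$$

Condition (3) holds at every point $x$, which is why no similarity between the sites is needed.

#### Tightness over all protocols

**Theorem 2 (Lower bound).** Under Assumption 1,
$$\widehat{\mathcal R}\ge c\,\Gamma,\qquad \mathcal R\ge c\,(n^{-1/2}+\Gamma).$$

The difficulty is that a site can combine its records nonlinearly, whereas (1) controls only linear statistics. We plant a hidden perturbation at every site, and stop planting at a site as soon as its likelihood ratio exceeds 2. That ratio is then a sum of linear terms with bounded coefficients, and privacy controls each term.

**Corollary 1 (Minimax law).** Under Assumption 1, for every finite class $\mathcal F$ and up to a factor $L$,
$$\mathcal R\ \approx\ \frac1{\sqrt n}+\max_{k\le K}\frac{kn_k}{n}\,\omega(k,\varepsilon n_k).$$
The same holds for $\widehat{\mathcal R}$ without the first term.

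The endpoints of this law are a trusted curator ($K=1$) and the fully interactive local model ($n_j=1$, $\varepsilon=1$).

**Remark 2 (Scope).** The factor $L$ is polynomial in the number of bits that describe a record and a discriminator. The protocol enumerates $\mathcal X$ and $\mathcal F$, so it is not a practical training method. The lower bound concerns a server that sees all messages and has unlimited computation. It does not cover secure aggregation.

### 3.2 Conditional GANs

The results apply unchanged when a record contains a label. Suppose $\mathcal F$ consists of the loss functions of a family of classifiers. A classifier that is optimal on the generated distribution then has excess risk at most $2d_{\mathcal F}(p,\hat q)$ on the real mixture. Corollary 1 gives the best accuracy with which a private generator can preserve the risks of all these classifiers.

## 4 Examples

We evaluate the modulus for three standard families.

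| Discriminators | Order of $\omega(k,m)$ |
|---|---|
| Kernel | $1/(m\sqrt k)$ |
| Linear classifiers in $\mathbb R^d$, $k\le m^{d-1}$ | $m^{-1/2}(km)^{-1/(2d)}$ |
| Linear classifiers in $\mathbb R^d$, $k\ge m^{d-1}$ | $(km^2)^{-1/(d+1)}$ |
| Two-layer networks on $\{\pm1\}^d$, $km<2^d$ | $m^{-1/2}$ |

**Kernels.** Suppose every $f$ has the form $\langle a,v(x)\rangle$ for a fixed $v$, with $\|a\|,\|v(x)\|\le1$. Applying (1) to each coordinate gives $\mathbb E\|Pv-qv\|^2\le1/(km^2)$. With (2), this gives $\omega=1/(m\sqrt k)$. Thus $\Gamma=\sqrt K/(\varepsilon n)$, however imbalanced the sites are.

**Linear classifiers.**

**Proposition 1.** Fix $d\ge2$. Let $\mathcal X$ be a grid of mesh $c_d/n$ in $[-1,1]^d$, for a small $c_d>0$, and let $\mathcal F$ be the $\pm1$-valued halfspaces. For $km\le n$, the two middle rows of the table hold up to constants depending on $d$.

For equal sites and $\varepsilon=1$, the pooled rate $n^{-1/2}$ is therefore attainable exactly when $K\lesssim n^{1/d}$, up to logarithms.

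**Two-layer networks.** Let $\mathcal X=\{\pm1\}^d$ with $n<2^d$, and let $\mathcal F$ contain all parities. A parity is a piecewise linear function of a coordinate sum, so ReLU networks with one hidden layer of width $d+1$ compute it.

Take $q$ uniform and $P=(1+\chi/\sqrt m)q$, where $\chi$ is a uniformly random non-constant parity. By Parseval's identity, (1) holds when $km\le2^d-1$. With (2), this gives $\omega\asymp m^{-1/2}$. Since
$$\max_kk\sqrt{n_k}\le\sum_j\sqrt{n_j}\le(1+\ln K)\max_kk\sqrt{n_k},$$
we obtain, up to a factor $L$,
$$\mathcal R\approx\sum_j\frac{\pi_j}{\sqrt{\varepsilon n_j}}.\tag{4}$$
Here $(\varepsilon n_j)^{-1/2}$ is the error of site $j$ working alone. So the expected local suboptimality, which [1] proposed to study, is the minimax error for this class.

**Discussion.** Heterogeneity is essential in (4). Suppose instead that $K\ge M$ sites hold $M$ records each from the same distribution. Visit the sites in turn. Each chooses a best discriminator in $\pm\mathcal F$ by the exponential mechanism, and the server makes a multiplicative-weights update [24].

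The average regret is $O(\sqrt{\ln|\mathcal X|/K})$, and each choice is optimal within $L(M^{-1/2}+(\varepsilon M)^{-1})$. By convexity, the average generator has error of the latter order. At $\varepsilon=M^{-1/2}$ this is $LM^{-1/2}$, whereas heterogeneous sites force an error of $cM^{-1/4}$.

## 5 Conclusion and Future Work

One modulus determines what private federation can achieve for any finite discriminator class. Error averages out to the extent that the discriminators can be bounded above and below in a shared feature space. The rest is a local bias that no aggregation rule removes. It remains open to close the logarithmic gaps, to attain the rates by gradient training, and to find the corresponding law for identically distributed sites.

## A Proofs of the Results in Section 3

### A.1 Analysis of the protocol

**Proof of Lemma 1.** Let $\mathcal G$ be the set of families $g_f(x)=\langle a_f,v(x)\rangle$ with $\|v(x)\|\le1$ and $\operatorname{avg}_f\|a_f\|^2\le(8\omega m\sqrt k)^2$. This set is convex, by taking weighted direct sums. It is compact, because dimension $|\mathcal X|$ suffices.

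For $g\in\mathcal G$, functions $|s_f|\le1$, and distributions $q$ and $P_f$, define
$$J=\operatorname{avg}_f\big[(P_f-q)(f-g_f-8\omega m\,s_f)+8\omega m\,q(s_f^2)\big].$$
This is convex in $(g,s)$ and linear in $(q,(P_f))$. We show that $\min_{g,s}J\le2\omega$ for every fixed $(q,(P_f))$.

Let $\Sigma=\operatorname{avg}_f(P_f-q)(P_f-q)^\top$ and $\bar H=\operatorname{avg}_fH^2(P_f,q)$. By semidefinite duality,
$$\tau^2:=\max\{\langle\Sigma,V\rangle:V\succeq0,\ V_{xx}\le1\}=\min\{\operatorname{tr}D:D\succeq\Sigma,\ D\text{ diagonal}\}.$$
So $\Sigma\preceq\tau^2\operatorname{diag}(\lambda)$ for some distribution $\lambda$. Optimizing first over the $a_f$ and then over the Gram matrix $V$ of $v$ gives
$$\max_{g\in\mathcal G}\operatorname{avg}_f(P_f-q)g_f=8\omega m\sqrt k\,\tau.$$
Choose $s_f=\frac{P_f-q}{2(P_f+q)}$, with $0/0=0$. Then
$$(P_f-q)s_f-q(s_f^2)\ge\frac14\sum_x\frac{(P_f(x)-q(x))^2}{P_f(x)+q(x)}\ge\frac14H^2(P_f,q).$$

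Now put $t=\max\{1,m\sqrt k\,\tau,m\bar H\}$, $q'=(q+\lambda)/2$ and $P_f'=q'+(P_f-q)/(2t)$. By joint convexity, $H^2(P'_f,q')\le H^2(P_f,q)/(2t)$. Since also $\lambda\le2q'$, the distribution $P'_f$ with $f$ uniform is $(k,m)$-hidden at $q'$. Hence $\operatorname{avg}_f(P_f-q)f\le2t\omega$, and
$$\min_{g,s}J\le2t\omega-8\omega m\sqrt k\,\tau-2\omega m\bar H\le2\omega.$$

By the minimax theorem, one pair $(g,s)$ has $J\le2\omega$ for all $q$ and $(P_f)$. Let $c_f$ be the maximum of $f-g_f-8\omega ms_f$, and let $e_f=c_f+g_f+8\omega ms_f-f\ge0$. Take $P_f$ to be a point mass at a maximizer and $q$ a point mass at $x$. This gives the second part of (3). The first part follows from Cauchy–Schwarz. ∎

**Proof of Lemma 2.** We use the following result [10, Theorem 3.1]. Let $0<\varepsilon'\le1$, $\delta',\beta'\in(0,1)$ and $\zeta\in(0,1/2)$, and let $\mathcal H$ be a finite family of $\{0,1\}$-valued functions. An $(\varepsilon',\delta')$-private algorithm on $M$ records outputs a nonnegative vector $\tilde p$ such that, with probability at least $1-\beta'$,
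$$|\tilde p\phi-\hat p_j\phi|\le\zeta\,\hat p_j\phi+\frac{L_0}{\zeta\varepsilon'M}\qquad\text{for all }\phi\in\mathcal H.$$
Here $L_0$ is polylogarithmic in $M,|\mathcal X|,|\mathcal H|,1/\zeta,1/\varepsilon',1/\delta'$ and $1/\beta'$.

Choose $B=2^b$ with $m\le B<2m$. Each $s$ is within $1/B$ of
$$\frac1B\sum_{i=1}^B\big(\mathbf 1[s\ge i/B]-\mathbf 1[s\le-i/B]\big).\tag{5}$$
For $l=0,\dots,b$, run the algorithm on all indicators with $2^l\le i<2^{l+1}$, using $\zeta=2^l/(4B)$. Divide the privacy budget and the failure probability equally among these runs. The indicator with index $i$ then has relative error $\zeta_i\in(i/8B,\,i/4B]$ and additive error $y_i=L/(\zeta_im)$.

The true mean of this indicator lies between $(\tilde p\phi-y_i)/(1+\zeta_i)$ and $(\tilde p\phi+y_i)/(1-\zeta_i)$. Both numbers are within $3(\zeta_i\hat p_j\phi+y_i)$ of it. Define $\bar s$ by putting the upper numbers in the positive terms of (5), putting the lower numbers in the negative terms, and adding $1/B$. Then $\bar s\ge\hat p_js$. The excess is at most
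$$\frac2B+\hat p_j\Big(\frac3{4B^2}\sum_{i\le B|s|}i\Big)+\frac6B\sum_{i\le B}y_i\le\hat p_j(s^2)+\frac Lm.\qquad∎$$

**Proof of Theorem 1.** Halving ends within $T$ rounds. The vector $\hat p_jv$ has sensitivity $2/M$, so $Y_j$ is $(\varepsilon/2T,\delta/2T)$-private. Each site belongs to one group, and composition gives $(\varepsilon,\delta)$-privacy.

In each round and group, except with probability $\beta$, the Gaussian noise in every $U_f$ is at most $z\|a_f\|$ in absolute value. By a union bound, these events and those of Lemma 2 all hold with probability at least $1-n^{-2}$. Assume that they do, and let $\nu$ be the empirical distribution of a padded group. Then
$$0\le U_f-\nu f\le\nu(e_f+8\omega m\,s_f^2)+2z\|a_f\|+8\omega L.$$
By (3), the average of the right side is at most $2\omega+16z\omega m\sqrt k+8\omega L\le L\omega$. So all intervals are valid. By Markov's inequality, those stored in Step 4 have width at most $L\omega$.

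A group contributes at most $L\,(kn_k/n)\,\omega(k,\varepsilon n_k)$ to each final width, and there are at most $1+\log_2K$ groups. The distribution $\hat p$ satisfies all final intervals, so $d_{\mathcal F}(\hat p,\hat q)\le L\Gamma$. The failure event adds at most $2/n$ to the risk, and $\Gamma\ge1/n$ by (2).

Finally, $\mathbb E\hat p=p$. Hoeffding's inequality and a union bound give $\mathbb E\,d_{\mathcal F}(p,\hat p)^2\le C\ln(2|\mathcal F|)/n$. ∎

### A.2 Analysis of arbitrary protocols

If the local datasets are independent, they remain independent given the transcript. This standard fact holds because, given the past, each message depends on the data and coins of only one party.

**Lemma 3 (Jayram [17]).** Let $\Lambda_1,\dots,\Lambda_k\ge0$ satisfy $\mathbb E\prod_{j\in I}\Lambda_j=1$ for every $I\subseteq\{1,\dots,k\}$. Then
$$\mathbb E\Big(1-\prod_j\sqrt{\Lambda_j}\Big)^2\le4\sum_j\mathbb E\big(1-\sqrt{\Lambda_j}\big)^2.$$

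**Proof.** Pad $k$ to a power of two with variables equal to 1. Let $w_I=\prod_{j\in I}\sqrt{\Lambda_j}$ and $D(I)=\|w_I-1\|_2^2$. For disjoint $I,I'$ we have $\|w_I-w_{I'}\|_2^2=D(I\cup I')$. So for any partition into $b$ blocks,
$$\sum_{i<i'}D(I_i\cup I_{i'})\le b\sum_iD(I_i).$$
A random perfect matching contains each pair with probability $1/(b-1)$. Thus the blocks can be merged in pairs while $\sum D$ grows by a factor of at most $b/(b-1)$. Start from singletons and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

**Lemma 4.** For $0<\eta\le1$ there are a distribution $q$ and a random distribution $P$ such that, almost surely,
$$H^2(P,q)\le\eta/m,\qquad d_{\mathcal F}(P,q)\ge\eta\,\omega(k,m)/12.$$
Moreover, $\mathbb E(P\phi-q\phi)^2\le\tau^2q(\phi^2)$ for all $\phi$, where $\tau^2=6\eta^2/(km^2)$.

**Proof.** Take a hidden pair with $w=\mathbb E\,d_{\mathcal F}(P,q)\ge\omega/2$. Let $t=1+mH^2(P,q)+d_{\mathcal F}(P,q)/w$, so that $1\le\mathbb Et\le3$. Reweight the law of $P$ by $t/\mathbb Et$, and shrink $P$ by the factor $\eta/t$.

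Now $H^2\le\eta/m$, and the second moment in (1) has been multiplied by at most $\eta^2$. The new distance is at most $\eta w$ and has mean at least $\eta w/3$. So it is at least $\eta w/6$ with probability at least $1/6$. Condition on that event. ∎

**Lemma 5.** Let $k,m$ be positive integers and $N=km$. Consider a $(2,\delta_0)$-private protocol for $k$ sites with $m$ records each, where $\delta_0\le c_1N^{-2}$ for a small absolute constant $c_1$. Suppose it outputs numbers $\hat\theta_f$ with $\mathbb E(\hat\theta_f-\hat pf)^2\le\alpha^2$ for every dataset and every $f\in\pm\mathcal F$. Then $\omega(k,m)\le C\alpha$.

**Proof.** Write $\mathbb E_0$ for expectation when all records $x_{ji}$ are independent draws from a distribution $q$. Write $x_{-ji}$ for all records other than $x_{ji}$.

*Step 1: errors add across sites.* Fix $f$. Put $A_j=\sum_i(f(x_{ji})-qf)$ and $\Delta_j=A_j-\mathbb E_0[A_j\mid Z]$. Given $Z$, the $\Delta_j$ are independent and centered. The conditional mean minimizes squared error, so
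$$\sum_j\mathbb E_0\Delta_j^2\le N^2\alpha^2.\tag{6}$$

First take $q$ uniform on two points where some $f$ equals $\pm1$. By privacy, any guess of $f(x_{j1})$ from $(Z,x_{-j1})$ is wrong with probability at least $(1-\delta_0)/(1+e^2)$. Hence $\mathbb E_0\Delta_j^2\ge\mathbb E_0\operatorname{Var}(f(x_{j1})\mid Z,x_{-j1})\ge c$, and
$$m\sqrt k\,\alpha\ge c.\tag{7}$$

From now on, take $q$ and $P$ from Lemma 4, with a small constant $\eta$ fixed below. The second-moment bound forces $P$ to be supported within the support of $q$, so we restrict $\mathcal X$ to that support. The constants in Steps 2–4 do not depend on $\eta$.

*Step 2: reducing the sampling noise.* The noise in $\hat pf$ may exceed $\omega$. We use the protocol itself to remove most of it.

Fix a position $(j,i)$ and the other records. Let $W_x$ be the law of $Z$ when $x_{ji}=x$, and let $\bar W=\sum_xq(x)W_x$. Define $\psi_x=\min\{dW_x/d\bar W,\,e^2\}$. Privacy implies that $W_x-\psi_x\bar W$ is a nonnegative measure of mass at most $\delta_0$.

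The variable $\xi_f=f(x_{ji})-qf-\Delta_j$ is a function of $(Z,x_{-ji})$ alone, and $|\xi_f|\le4m$. Therefore
$$\big|f(x)-qf-\mathbb E_0[\xi_f\psi_x]-\mathbb E_0[\Delta_j\mid x_{ji}=x]\big|\le4m\delta_0.\tag{8}$$

Let $(j,i)$ be uniformly random. Regard $v(x)=e^{-2}\psi_x$ and $a_f=e^2\xi_f$ as vectors in the $L_2$ space of $(j,i,Z,x_{-ji})$. Project $a_f$ onto the finite-dimensional span of the $v(x)$. Then $\|v(x)\|\le1$, and (6) and (7) give
$$\|a_f\|^2\le C(1+N^2\alpha^2/k)\le Ckm^2\alpha^2.\tag{9}$$

Put $u_f=f-qf-\langle a_f,v\rangle$. For fixed $j$, the variables $\mathbb E_0[\Delta_j\mid x_{ji}]$ are projections of $\Delta_j$ onto orthogonal subspaces. By (6), their squared norms average at most $N\alpha^2$ over all $(j,i)$. Averaging (8) over the positions gives $\sqrt{q(u_f^2)}\le\sqrt N\alpha+4m\delta_0$.

Also $\|u_f\|_\infty\le Cm\sqrt k\,\alpha$, and $P\le2q+2(\sqrt P-\sqrt q)^2$ pointwise. Using (7) and $H^2(P,q)\le1/m$, we get
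$$q(u_f^2)\le CN\alpha^2,\qquad P(u_f^2)\le CN\alpha^2.\tag{10}$$

Let each site also publish $Y_j=\sum_iv(x_{ji})+\mathcal N(0,I)$, and call the enlarged transcript $Z'$. The statistic
$$\theta_f=\hat\theta_f-qf-\frac1N\sum_j\langle a_f,Y_j\rangle$$
satisfies, by (9) and for every dataset,
$$\mathbb E(\theta_f-\hat pu_f)^2\le C\alpha^2.\tag{11}$$

*Step 3: planting the perturbation.* Given $P$, let $h=P/q-1$. Each site independently draws its records in order and tracks $R_i=\prod_{l\le i}(1+h(x_{jl}))$, with $R_0=1$. Record $i$ is drawn from $P$ if $R_0,\dots,R_{i-1}\le2$, and from $q$ otherwise. The likelihood ratio of the site's data against $q^m$ telescopes to
$$\ell_j=1+\sum_ib_{ji}\,h(x_{ji}),\qquad b_{ji}=R_{i-1}\mathbf 1\big[\max_{l<i}R_l\le2\big]\in[0,2].\tag{12}$$

Let $E$ be the event that some $R_i$ exceeds 2. It has the same probability under the planted law as under $P^m$. Stopping at the first such $i$ shows that $q^m(E)\le P^m(E)/2$. Hence
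$$P^m(E)\le2\,\mathrm{TV}(P^m,q^m)\le2\sqrt m\,H(P,q)\le2\sqrt\eta.$$
For small $\eta$, Markov's inequality shows that at least half of all $N$ records are drawn from $P$, with probability at least $9/10$.

*Step 4: the transcript hardly changes.* Fix $(j,i)$ and $x_{-ji}$. Let $\varphi_x$ be the Gaussian density of $(Y_1,\dots,Y_k)$ when $x_{ji}=x$. Let $\rho_x$ be the density of $W_x\otimes\varphi_x$ with respect to $\sum_{x'}q(x')W_{x'}\otimes\varphi_{x'}$. Split $\rho_x=\rho_x'+\rho_x''$, where $\rho'_x$ is the density of $(\psi_x\bar W)\otimes\varphi_x$. Then $\rho_x''\ge0$ and $\mathbb E_0\rho''_x\le\delta_0$.

Given $Z$ and $x_{-ji}$, the density of the Gaussian messages is a mixture of the $\varphi_{x'}$. Convexity of $t\mapsto1/t$ therefore gives
$$\mathbb E_0(\rho_x')^2\le e^4\max_{x'}\int\frac{\varphi_x^2}{\varphi_{x'}}=e^4\max_{x'}e^{\|v(x)-v(x')\|^2}\le e^8.$$
By Bayes' rule,
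$$\mathbb E_0[h(x_{ji})\mid Z',x_{-ji}]=(P-q)\rho'+(P-q)\rho''.$$
The function $x\mapsto\rho'_x$ does not depend on $P$. So Lemma 4 gives $\mathbb E_P\mathbb E_0((P-q)\rho')^2\le e^8\tau^2$, where $\mathbb E_P$ averages over the random $P$. The second term has $\mathbb E_0|(P-q)\rho''|\le2\delta_0$.

Let $\Lambda_j=\mathbb E_0[\ell_j\mid Z']$. In (12), $b_{ji}$ is determined by $P$ and $x_{-ji}$. Condition the $i$-th term first on $(Z',x_{-ji})$, and then use $0\le b_{ji}\le2$ and the triangle inequality. This gives $\Lambda_j-1=V_j'+V_j''$ with
$$\mathbb E_P\mathbb E_0(V'_j)^2\le4e^8m^2\tau^2,\qquad\mathbb E_0|V_j''|\le4m\delta_0.$$
Moreover,
$$(1-\sqrt{\Lambda_j})^2\le\min\{(\Lambda_j-1)^2,|\Lambda_j-1|\}\le4(V_j')^2+2|V_j''|.$$

By conditional independence, $\prod_{j\in I}\Lambda_j$ is the likelihood ratio of $Z'$ when exactly the sites in $I$ are planted. So Lemma 3 applies. The squared Hellinger distance between the planted and unplanted laws of $Z'$, averaged over $P$, is at most
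$$C(km^2\tau^2+N\delta_0)\le C(\eta^2+c_1).$$
Fix $\eta$ and $c_1$ so that this is at most $1/300$ and Step 3 applies.

*Step 5: conclusion.* Lemma 4 also gives $\mathbb E_P\|Pv-qv\|^2\le\tau^2$. By Markov's inequality, we can fix one $P$ for which $\|Pv-qv\|^2\le3\tau^2$ and the two laws of $Z'$ are within total variation $1/10$. Choose $f\in\pm\mathcal F$ with $(P-q)f=d_{\mathcal F}(P,q)$. By (9),
$$\mu:=(P-q)u_f\ge\eta\,\omega(k,m)/12-C\alpha.\tag{13}$$
If $\mu\le0$ we are done, so assume $\mu>0$.

Without planting, (10) and (11) show that $\theta_f-qu_f$ has second moment at most $C\alpha^2$. With planting, let $F$ be the fraction of records drawn from $P$. Then $\hat pu_f-qu_f-F\mu$ is an average of $N$ martingale differences. So (10) and (11) show that $\theta_f-qu_f-F\mu$ has second moment at most $C\alpha^2$.

The event $\theta_f-qu_f\ge\mu/4$ thus has probability at most $C\alpha^2/\mu^2$ without planting, and at least $9/10-C\alpha^2/\mu^2$ with planting. These probabilities differ by at most $1/10$. Hence $\mu\le C\alpha$, and (13) completes the proof. ∎

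**Proof of Theorem 2.** Fix $k\le K$ and a point $x_0\in\mathcal X$.

*Empirical risk.* Put $m=\lfloor\varepsilon n_k\rfloor$ and $b=\lfloor1/\varepsilon\rfloor$, so that $n_k/4\le mb\le n_k$. Given $m$ records at each of the first $k$ sites, repeat each record $b$ times, fill all other positions with $x_0$, and run the given protocol.

By group privacy, the resulting protocol is $(1,e\delta/\varepsilon)$-private. The repeated records have total weight at least $kn_k/(4n)$. Subtract the padding, rescale and apply Lemma 5. The risk is at least $c\,(kn_k/n)\,\omega(k,m)$, and $\omega(k,m)\ge\omega(k,\varepsilon n_k)$.

*Population risk.* Put $m=\lceil\varepsilon n_k\rceil$. Given datasets of size $m$ with empirical distributions $\nu_1,\dots,\nu_k$, define
$$p_j=\frac{n_k}{2n_j}\nu_j+\Big(1-\frac{n_k}{2n_j}\Big)\mathbf 1_{x_0}\quad(j\le k),\qquad p_j=\mathbf 1_{x_0}\quad(j>k).$$
Each site draws $n_j$ records from $p_j$ and runs the given protocol. The mixture $p$ puts weight $kn_k/(2n)$ on $\frac1k\sum_j\nu_j$ and the rest on $x_0$.

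We check privacy as in [20]. A given input position is drawn $B$ times, where $B$ is binomial with mean at most $1/(2\varepsilon)$. Fix an event, and let $r_b$ be its probability given $B=b$. Replace those $b$ draws by fresh draws that avoid the position. Group privacy gives
$$e^{-\varepsilon b}r_0-b\delta\le r_b\le e^{\varepsilon b}(r_0+b\delta),$$
and $r_0$ does not depend on the record at that position. We have
$$\mathbb Ee^{\varepsilon B}\le e,\qquad\mathbb Ee^{-\varepsilon B}\ge e^{-1/2},\qquad\mathbb E[Be^{\varepsilon B}]\le e^2/(2\varepsilon).$$
It follows that the new protocol is $(2,6\delta/\varepsilon)$-private. Lemma 5 shows that the risk is at least $c\,(kn_k/n)\,\omega(k,m)$. Shrinking by $1/2$ gives $\omega(k,m)\ge\omega(k,\varepsilon n_k)/2$.

In both reductions $N\le2\varepsilon n$ and $\delta_0\le6\delta/\varepsilon$. So $N^2\delta_0\le24c_0$, and Lemma 5 applies when $c_0\le c_1/24$. Maximizing over $k$ gives $c\Gamma$ for both risks.

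Finally, $\mathcal R\ge c/\sqrt n$ is the usual two-point bound for estimating the mean of $n$ identically distributed signs. ∎

## B Details for Section 4

**Proof of Proposition 1.** Constants here may depend on $d$. Put
$$\tau=\frac1{m\sqrt k},\qquad r=\max\{(km)^{-1/d},\ \tau^{2/(d+1)}\}.$$
The first term is the maximum exactly when $k\le m^{d-1}$, which is equivalent to $r\ge1/m$. In both cases the claimed rate equals
$$\tau r^{(1-d)/2}=\min\{\sqrt{r/m},\ r\}.\tag{14}$$

*Upper bound.* We use the cutting lemma [25, Section 6.5]. For finitely many weighted hyperplanes and $0<t\le1$, it divides $\mathbb R^d$ into $O(t^{-d})$ generalized simplices. The interior of each is crossed by at most a fraction $t$ of the weight.

Let $P$ be hidden at $q$. Apply the lemma to the hyperplanes dual to the points of $\mathcal X$, weighted by $q$. Every halfspace on a finite set has a representation in general position. So the halfspaces fall into $O(t^{-d})$ classes, and the members of a class agree outside a set $E$ with $q(E)\le t$.

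Choose one representative from each class, at scales $t=r,2r,4r,\dots\le1$. Link each representative to the representative of its class at the next scale, and link those at the last scale to the zero function. There are $O(t^{-d})$ links at scale $t$, and each difference $\phi$ has $q(\phi^2)\le Ct$. Bounding a maximum by a Euclidean norm and using (1), we get
$$\mathbb E\max_\phi|(P-q)\phi|\le C\tau t^{(1-d)/2}.$$
The sum over all scales is at most $C\tau r^{(1-d)/2}$.

At scale $r$, let $Y=\max_E(P+q)(E)$. The same argument and (14) give $\mathbb EY\le2r+C\tau r^{(1-d)/2}\le Cr$. Replacing a halfspace by its representative changes $(P-q)f$ by at most
$$2\sum_{x\in E}|P(x)-q(x)|\le2\min\{Y,\ H(P,q)\sqrt{2Y}\}.$$
By Cauchy–Schwarz, the mean of the right side is at most $C\min\{r,\sqrt{r/m}\}$.

*Lower bound.* We follow the Fourier method of discrepancy theory [26]. Choose a smooth odd function $g$, supported in $[-1,1]$, with
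$$|g|\le\tfrac12,\qquad\int g(t)\operatorname{sign}(t)\,dt>0,\qquad|\hat g(t)|\le C|t|^{(d-1)/2}.$$
One can take a multiple of the $(2d+1)$-st derivative of an even bump whose $2d$-th derivative is nonzero at 0.

Let $q$ be uniform on $[-1,1]^d$. Let $w$ be uniform on the unit sphere and $b$ uniform on $[-\sqrt d-1,\sqrt d+1]$. For small constants $c',c''$, put $r'=c'r$ and $\kappa=c''\min\{1,(mr)^{-1/2}\}$. Define
$$h(x)=\kappa\,g\Big(\frac{\langle w,x\rangle-b}{r'}\Big),\qquad f(x)=\operatorname{sign}(\langle w,x\rangle-b).$$
Integrating over $b$ gives $\mathbb E\,q(hf)\ge c\kappa r'$ and $\mathbb E\,q(h^2)\le C\kappa^2r'$.

Extend a test function $\phi$ by zero outside the cube. For fixed $w$, the Fourier transform of $b\mapsto q(h\phi)$ has modulus $2^{-d}\kappa r'|\hat g(r't)|\,|\hat\phi(tw)|$. Plancherel's identity and polar coordinates give
$$\mathbb E\,q(h\phi)^2\le C\kappa^2(r')^{d+1}\iint|t|^{d-1}|\hat\phi(tw)|^2\,dt\,dw\le C\kappa^2(r')^{d+1}q(\phi^2).\tag{15}$$

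Let $P=(1+h-qh)q$, which is a probability distribution. Then $H^2(P,q)\le q(h^2)$ and $(P-q)\phi=q(h(\phi-q\phi))$. By (14) and (15), $P$ satisfies (1) when $c''$ is small. Applying (15) to $\phi=1$ gives
$$\mathbb E(P-q)f\ge c\kappa r'-C\kappa(r')^{(d+1)/2}\ge c\kappa r'/2$$
when $c'$ is small.

Finally, round all points to the grid. This preserves both conditions in (1). It changes $\mathbb E(P-q)f$ by at most $C\kappa c_d/n$, which is at most $c\kappa r'/4$ for small $c_d$, because $r\ge1/n$. Since $\kappa r=c''\min\{r,\sqrt{r/m}\}$, the lower bound matches (14). ∎
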